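# A Counting Proof that Consistent Lexicographic Orders Form a Greedoid

Claude

*Autonomous unpublished manuscript*

## Abstract

Yee, Dahan, Hauser and Orlin showed that the aspect orders consistent with a respondent's preferences form a greedoid language. We give a shorter, self-contained proof, valid for finitely many aspects and profiles and any set of paired comparisons. The number of comparisons that an order violates is a sum with one term for each aspect, and an aspect's term cannot grow when more aspects precede it. The exchange property then takes one line.

The same calculation gives the remaining formal results of Yee et al.: their greedy algorithm and dynamic program are correct, and every consistent prefix extends to a best-fitting order. More generally, fixing a prefix with $k$ violations raises the minimum number of violations by at most $k$. We use the same exchange aspect as the original proof. What we simplify is the argument that this aspect works.

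**Keywords:** Lexicographic rules, Greedoid languages, Antimatroids, Non-compensatory choice, Dynamic programming

## 1. Lexicographic Rules and Violated Pairs

A shopper ranks three phones. A large Verizon flip phone comes first, a small Verizon phone that does not flip comes second, and a small flip phone from another carrier comes third. Consider the rule "prefer small." Applied first, it reverses two of the shopper's three comparisons. Applied only to the ties left by "prefer Verizon," it reverses one. Applied after both "prefer Verizon" and "prefer flip," it reverses none. Each added predecessor leaves the rule fewer pairs on which to be wrong.

This observation is enough to prove the main theorem of Yee, Dahan, Hauser and Orlin (2005, Proposition 1; see also Yee et al. 2007). The theorem says that the aspect orders which reverse no observed comparison form a greedoid language. It explains why a perfectly fitting order, when there is one, can be built one aspect at a time without backtracking.

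Yee et al. treat perfect fit first and begin counting errors only when they turn to noisy data. We count from the start. The greedoid theorem then becomes the zero-error case of an inequality, and the results for noisy data follow from the same calculation.

Section 2 reviews earlier arguments. Section 3 gives the definitions and results, Section 4 compares the proofs, and Section 5 concludes. Complete proofs are in the appendix and rely on no outside result. Propositions 1–3 and Corollaries 1–2 are numbered to match the 2005 paper, to which our comparisons refer.

## 2. Brief Review of Earlier Arguments

### Lexicographic Inference

Yee et al. (2005) extend a consistent order $L$ by the first aspect of a longer consistent order $L'$ that is missing from $L$. They show by contradiction that the extension is consistent. Separately, they observe that the errors added by an aspect depend only on the set of its predecessors, and they obtain a dynamic program in the style of Held and Karp (1962). We take from them both the choice of aspect and the marginal error count.

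Greedy methods for lexicographic inference were also developed by Kohli and Jedidi (2007) and by Schmitt and Martignon (2006). The latter prove that finding a best-fitting order is NP-hard.

Wilson and George (2017) compose two orders by following the first with the unused part of the second. They show that a weak preference satisfied by both orders is satisfied by the composition and by its prefixes (Lemmas 3 and 4 of the longer version). This implies the greedoid theorem.

### Precedence Conditions and Antimatroids

An order is consistent exactly when every aspect in it that opposes a comparison is preceded by one that supports the comparison (Wilson, George and O'Sullivan 2015, Lemma 5 of the longer version). Precedence conditions of this kind define antimatroids, a class of greedoids (Korte, Lovász and Schrader 1991; Berendsohn 2025, Appendix A). This gives a third route to the theorem. Merchant and Riggle (2012) establish the corresponding connection for constraint rankings in Optimality Theory.

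The link between antimatroids and costs that vary monotonically with the set of predecessors is also known (Boyd and Faigle 1990; Kempner and Levit 2003). Our proof applies that idea to violated pairs.

## 3. Greedoid Languages by Counting

### Orders, Violations, and Consistency

Fix a finite set $E$ of aspects and a finite set of profiles. Write $e(P)=1$ if profile $P$ has aspect $e$, and $e(P)=0$ otherwise.

An *order* $L=(L_1,\dots,L_a)$ is a possibly empty sequence of distinct aspects. It is *complete* if it uses all of $E$. We write $|L|$ for its length, $L_{<i}$ for the set $\{L_1,\dots,L_{i-1}\}$, and $(L,e)$ for the result of appending an unused aspect $e$. Where a set is expected, $L$ stands for its set of aspects.

An order compares two profiles by the first of its aspects on which they differ, and it prefers the profile that has that aspect. If there is no such aspect, the profiles are tied.

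The data are a set $X$ of pairs $(P,Q)$, each recording that $P$ was preferred to $Q$. The set $X$ may be a partial order, as in Yee et al., but need not be. An order *violates* $(P,Q)$ if it prefers $Q$ to $P$. Define

$$f(L)=\text{the number of pairs in }X\text{ that }L\text{ violates}.$$

The order is *consistent* with $X$ if $f(L)=0$. For a set $S$ of aspects and an aspect $e$, define

$$c(S,e)=\#\{(P,Q)\in X:\ P\text{ and }Q\text{ agree on every aspect of }S,\ \ e(P)<e(Q)\}.$$

The numbers 2, 1 and 0 in the opening example are values of $c(S,\text{small})$ for growing sets $S$.

### The Greedoid Theorem

A collection $G$ of orders is a *greedoid language* if it has three properties.

1. It contains the empty order.
2. Deleting the last aspect of a nonempty member gives a member.
3. Whenever $L,L'\in G$ and $|L'|>|L|$, some $e\in L'\setminus L$ has $(L,e)\in G$.

> **Proposition 1.** *For every set $X$ of pairs, the orders consistent with $X$ form a greedoid language. Moreover, Property 3 holds with $|L'|>|L|$ replaced by the weaker condition $L'\not\subseteq L$.*

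The proof shows that, for any two orders with $L'\not\subseteq L$, the first aspect $e$ of $L'$ outside $L$ satisfies

$$f(L,e)\le f(L)+f(L').$$

In words, $e$ has at the end of $L$ all the predecessors it had in $L'$, so it makes no more errors there than it made in $L'$.

The greedy algorithm of Yee et al. starts from the empty order. It appends any unused aspect that preserves consistency, and it stops when there is none.

> **Corollary 1.** *Every run of the greedy algorithm ends with a consistent order of maximum length. In particular, the result is complete if and only if a complete consistent order exists. Every complete consistent order is the result of some run.*

### Best-Fitting Orders

Let $f^*$ be the least value of $f$ over complete orders. A complete order attaining it is *optimal*. The next two statements give the dynamic program of Yee et al.

> **Proposition 2.** *If $e\notin L$, appending $e$ to $L$ adds exactly $c(L,e)$ violations. This number is unchanged when $L$ is permuted.*

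> **Corollary 2.** *Set $J(\varnothing)=0$ and, for nonempty $S\subseteq E$,*
> $$J(S)=\min_{e\in S}\,\bigl[J(S\setminus\{e\})+c(S\setminus\{e\},e)\bigr].$$
> *Then $J(E)=f^*$, and tracing back the minimizing aspects gives an optimal order.*

Yee et al. also prove that a consistent prefix can be fixed at no cost. Our calculation bounds the cost of fixing any prefix.

> **Proposition 3.** *Every order $L$ is a prefix of a complete order with at most $f^*+f(L)$ violations. In particular, every consistent order is a prefix of an optimal order.*

### Elimination Rules and Multi-level Features

The proof also covers rules in which the ranking of levels is unknown. Suppose that each of finitely many *features* assigns one of finitely many levels to each profile. A *ranked feature* is a feature together with a strict ranking of its levels. A *feature order* is a sequence of ranked features in which no feature repeats. It compares two profiles by its ranking of the first feature on which they differ.

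This is the lexicographic-by-features rule. When every feature is a single aspect, the two rankings correspond to accepting and eliminating that aspect, so mixed rules are included as well.

> **Proposition 4.** *For every set $X$ of pairs, the feature orders that violate no pair in $X$ form a greedoid language whose letters are the ranked features.*

## 4. Comparison with Earlier Proofs

Table 1 lists what each route requires, starting from the definitions.

**Table 1. Routes to the Exchange Property**

| Route | What must be shown |
|---|---|
| Yee et al. (2005) | Suppose $(L,e)$ violates a pair. Show in turn that $L$ ties it, that $e$ decides it, that the prefix of $L'$ before $e$ ties it, that this prefix followed by $e$ violates it, and that $L'$ violates it. This is a contradiction. |
| Wilson and George (2017) | Define composition. Show by cases on ties and strict preferences that it preserves consistency. Then pass to a prefix. |
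| Precedence conditions | Translate consistency into conditions on supporting and opposing aspects. Then prove the exchange property for such conditions. |
| This paper | Write $f$ as a sum. Then compare two terms. |

Our proof uses no contradiction, no case analysis, and no composition of orders. It invokes the lexicographic rule once, to write $f$ as a sum. That step is the observation behind Proposition 2 of Yee et al., and we prove it in one sentence. The original appendix needs this observation too. It also has separate arguments about pairs of profiles for Property 2, for Property 3, and for Proposition 3. All three are now read off from the sum.

The earlier proofs are already short, and our gain is in economy. We do not claim a new combinatorial mechanism. Like the original proof, ours rests on the fact that profiles agreeing on a set of aspects agree on its subsets. The extra generality in Propositions 1 and 4 can also be obtained from the arguments in Section 2.

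The shared choice of exchange aspect is forced. Given $L$ and $L'\not\subseteq L$, let $e$ be the first aspect of $L'$ outside $L$. Let $P$ have only the aspect $e$, let $Q$ have exactly the aspects outside $L\cup\{e\}$, and take $X=\{(P,Q)\}$. Then $L$ ties the pair and $L'$ prefers $P$, so both are consistent. Appending to $L$ any unused aspect other than $e$ violates the pair. Thus any proof that selects the exchange aspect from $L$ and $L'$ alone must select $e$.

## 5. Summary and Conclusions

The violations of a lexicographic order split into one term for each aspect, and adding predecessors cannot increase a term. For finitely many aspects and profiles, and any set of paired comparisons:

- comparing two terms proves the greedoid exchange property, and with it the correctness of the greedy algorithm;
- minimizing the sum gives the dynamic program;
- adding up the comparisons shows that a prefix with $k$ violations can be completed to within $k$ of the optimum.

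## Appendix: Proofs of the Propositions and Corollaries

**Proposition 1.** *For every set $X$ of pairs, the orders consistent with $X$ form a greedoid language. Moreover, Property 3 holds with $|L'|>|L|$ replaced by the weaker condition $L'\not\subseteq L$.*

**Proof.** By definition, $c(L_{<i},L_i)$ counts the pairs violated by $L$ whose profiles first differ at $L_i$, so

$$f(L)=\sum_{i=1}^{|L|}c(L_{<i},L_i). \tag{1}$$

The empty sum is zero and the terms are nonnegative, which gives Properties 1 and 2. For Property 3, let $e=L'_j$ be the first aspect of $L'$ outside $L$. Since $L'_{<j}\subseteq L$, profiles that agree on $L$ agree on $L'_{<j}$. Together with (1), this gives

$$f(L,e)-f(L)\;=\;c(L,e)\;\le\;c(L'_{<j},e)\;\le\;f(L'). \tag{2}$$

Hence $f(L)=f(L')=0$ implies $f(L,e)=0$. ∎

That is the whole proof of the main theorem. Neither (1) nor (2) assumes consistency, so both are available below for arbitrary orders.

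**Corollary 1** (the greedy algorithm).

**Proof.** Each step uses a new aspect and preserves consistency, so every run stops at a consistent order. If a longer consistent order existed, Property 3 would supply another step. By Property 2, every prefix of a complete consistent order is consistent, so some run produces that order. ∎

**Proposition 2.** *If $e\notin L$, appending $e$ to $L$ adds exactly $c(L,e)$ violations. This number is unchanged when $L$ is permuted.*

**Proof.** Appending $e$ adds the single term $c(L,e)$ to (1), and the first argument of $c$ is a set. ∎

**Corollary 2** (the dynamic program).

**Proof.** We show by induction on $|S|$ that $J(S)$ is the least value of $f$ over orderings of $S$. This holds for $S=\varnothing$. For $e\in S$, Proposition 2 and the induction hypothesis show that the least value over orderings of $S$ ending in $e$ is $J(S\setminus\{e\})+c(S\setminus\{e\},e)$. It is attained by appending $e$ to a best ordering of $S\setminus\{e\}$. Minimizing over $e$ gives $J(S)$ and an ordering that attains it. ∎

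**Proposition 3.** *Every order $L$ is a prefix of a complete order with at most $f^*+f(L)$ violations. In particular, every consistent order is a prefix of an optimal order.*

**Proof.** Let $L'$ be optimal. Complete $L$ by repeatedly appending the first aspect of $L'$ not yet used. By (2), applied to the current order, appending $L'_j$ adds at most $c(L'_{<j},L'_j)$ violations. Each $j$ occurs at most once, so by (1) the total added is at most $f(L')=f^*$. ∎

**Proposition 4.** *For every set $X$ of pairs, the feature orders that violate no pair in $X$ form a greedoid language whose letters are the ranked features.*

**Proof.** Let $c(S,e)$ now count the pairs $(P,Q)\in X$ that agree on the features occurring in $S$ and for which $e$ ranks the level of $Q$ above that of $P$. Identity (1) holds for the same reason as before and gives Properties 1 and 2.

If $|L'|>|L|$, let $e=L'_j$ be the first letter of $L'$ whose feature does not occur in $L$. Then $e\notin L$, and $(L,e)$ is a feature order. Every feature occurring in $L'_{<j}$ occurs in $L$, so (2) holds and gives Property 3. ∎
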